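# The Price of the Convex Hull: Coverage of Random Prediction Sets on Out-of-Distribution Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets for out-of-distribution (OOD) data can be required to cover every target domain within a given $f$-divergence of the convex hull of the source domains. For a fixed set the hull is free: coverage around each source implies coverage around all their mixtures. In this paper, we ask whether the same holds for marginal coverage, which averages over the randomness of the set. It does not, and we determine the loss. If the miscoverage is at most $\alpha$ around each source, then around the hull it is at most $2\alpha-\alpha^2$ for two sources and at most $3\alpha-2\alpha^{3/2}$ for any number of sources. Both bounds are sharp over $f$-divergence balls, and we extend them sharply to several simultaneous constraints. For the Kullback–Leibler and $\chi^2$-divergences, we find the exact worst case at every radius. Finally, for smooth $f$ and small radius, we show that the excess miscoverage is asymptotically one quarter of the usual robust correction.

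## 1 Introduction

Models trained on a few source domains, such as hospitals or cameras, are routinely deployed on others. When errors are costly, it is useful to report a prediction set $\mathcal C(X)$ that contains the label $Y$ with probability at least $1-\alpha$ on every plausible target domain.

Split conformal prediction (SCP) gives this guarantee when there is no shift (Vovk, Gammerman, and Shafer 2005). Cauchois et al. (2024) extend it to an $f$-divergence ball around one source. Zou and Liu (2024) extend it to the ball around the convex hull of $d$ sources. Their Theorem 6 shows that the worst-case quantile over this larger set depends only on the minimum of the source c.d.f.'s. Hence a fixed threshold that is valid around each source is valid around the whole hull.

The coverage guarantee, however, is marginal. It averages over the calibration data and over any randomization used by the predictor. If validity passed to the hull for random sets too, the union of any $d$ single-source robust predictors would solve the multi-source problem.

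We show that it does not pass to the hull, and we measure the failure. Suppose the miscoverage is at most $\alpha$ around each source, and targets are constrained by $J$ divergences. Then the miscoverage around the hull is at most
$$n\alpha-(n-1)\alpha^{n/(n-1)},\qquad n=\min\{d,J+2\}\ge2,$$
and this bound is sharp (Theorem 7). Thus, for a single divergence, a third source can increase the worst case but a fourth cannot. For the Kullback–Leibler (KL) divergence and the power divergences of order greater than one, two sources suffice and we obtain an exact formula (Theorem 10). Theorem 11 treats small radii.

§2 reviews earlier work and §3 formulates the question. §4 gives a counterexample, and §5 states the main results. §6 evaluates them numerically, §7 compares them with the closest work, and §8 concludes. The proofs are in Appendix A.

## 2 Related Works

**Conformal prediction with several sources.** Yang and Jin (2026) show that the union of per-source conformal sets covers every mixture of the sources. This is the case of radius zero, where coverage is linear in the mixture weights. Hore, Chatterjee, and Choudhury (2026) go beyond mixtures by localizing in the covariates. Zou and Liu (2024) prove validity around the hull for a particular predictor. We ask what can be concluded about an arbitrary predictor from its guarantees around the individual sources.

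**Risk measures of mixtures.** A worst-case expectation over an $f$-divergence ball is a law-invariant coherent risk measure. Among these, essentially only expectiles have level sets closed under mixing (Weber 2006; Ziegel 2016; Delbaen et al. 2016). Quasi-convexity under mixing also governs conformal risk control (arXiv:2612.14483). Zhu and Fukushima (2009) compute the worst conditional value-at-risk over given mixtures. Mao, Wang, and Wu (2023, Example 1) exhibit a point mass and a two-point law whose aggregate is riskier than either. A qualitative failure is therefore to be expected, and our two-source example has the same shape as theirs. To our knowledge, the largest possible failure has not been determined before.

**Prophet inequalities.** The function in our bound is the boundary of the prophet region of Hill and Kertz (1983). We explain the connection in §7.

## 3 Preliminaries

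**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The point mass at $z$ is $\delta_z$, and $\mathrm{Ber}(p)$ is the Bernoulli law. The source domains $S_1,\dots,S_d$ are distributions on $\mathcal Z=\mathcal X\times\mathcal Y$, and $\mathcal{CH}$ is their convex hull. Throughout, $\alpha\in(0,1)$.

### 3.1 Target Domains

**Definition 1 (Divergence ball).** A *generator* is a closed convex function $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$. For $T\ll Q$, let $D_f(T\Vert Q)=\mathbb E_Q f(dT/dQ)$. Given generators $f_1,\dots,f_J$ and radii $\rho_1,\dots,\rho_J>0$, define
$$\mathcal B(Q)=\{T\ll Q:\ D_{f_j}(T\Vert Q)\le\rho_j\text{ for all }j\in[J]\}.$$

Adding a multiple of $t-1$ to $f$ does not change $D_f$, so we also use forms such as $t\ln t$. We call $f$ *superlinear* if $f(t)/t\to\infty$. When $J=1$ we write $f$ and $\rho$, and $\bigcup_{Q\in\mathcal{CH}}\mathcal B(Q)$ is then the target set $\mathcal T_{f,\rho}$ of Zou and Liu (2024). As in that paper and in Cauchois et al. (2024), for $\beta\in(0,1)$ we put
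$$g_{f,\rho}(\beta)=\inf\{z:\ D_f(\mathrm{Ber}(z)\Vert\mathrm{Ber}(\beta))\le\rho\}.$$

### 3.2 Random Prediction Sets

Let $\mathcal C$ be a jointly measurable random set predictor, independent of the test example. Its *miss profile* is
$$\ell(x,y)=\mathbb P\big(y\notin\mathcal C(x)\big).$$
By Fubini's theorem, its marginal miscoverage on $T$ is $\mathbb E_T\ell$. Conversely, every measurable $\ell:\mathcal Z\to[0,1]$ is the miss profile of a threshold set $\{y:s(x,y)\le t\}$: take $s=\ell$ and $t$ uniform on $[0,1]$. The worst miscoverage around $Q$ is
$$\mathcal R(Q)=\sup_{T\in\mathcal B(Q)}\mathbb E_T\ell .$$

**Definition 2 (Hull level).** A predictor is *source-wise valid* at level $\alpha$ if $\mathcal R(S_i)\le\alpha$ for all $i\in[d]$. For given generators and radii, the *hull level* $\Pi_d(\alpha)$ is the supremum of $\mathcal R(Q)$ over all spaces $\mathcal Z$, all $d$ sources, all such predictors and all $Q\in\mathcal{CH}$.

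For a fixed set, $\ell$ is an indicator and source-wise validity gives $\mathcal R(Q)\le\alpha$ on $\mathcal{CH}$ (Zou and Liu 2024, Lemma 18). This suggests two questions:

> *Is a source-wise valid random set also valid around the convex hull? If not, how much coverage can be lost, and does the loss grow with the number of sources?*

§4 answers the first question **negatively**, and §5 answers the second.

## 4 Source-Wise Validity Fails Around the Hull

Consider three labels $\{0,1,2\}$ with no covariates. For $p\in(0,1)$, let
$$S_1=\delta_1,\qquad S_2=(1-p)\delta_0+p\delta_2,\qquad \big(\ell(0),\ell(1),\ell(2)\big)=(0,\alpha,1).\tag{1}$$
The predictor returns $\{0,1\}$ with probability $1-\alpha$ and $\{0\}$ otherwise.

Take $\alpha=0.1$, $p=0.01$ and the $\chi^2$-divergence with $\rho=9/11$. The ball around $S_2$ gives label $2$ any probability in $[0,0.1]$. A profile is therefore source-wise valid exactly when
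$$\ell(0)\le0.1,\qquad\ell(1)\le0.1,\qquad9\ell(0)+\ell(2)\le1.$$
The expected set size is $3-\ell(0)-\ell(1)-\ell(2)$. So (1) is the unique source-wise valid profile of **minimum size**.

Now let $Q=\frac34S_1+\frac14S_2$ and $T=\frac{30}{31}\delta_1+\frac1{31}\delta_2$. Then $\chi^2(T\Vert Q)=639/961<\rho$, but the miscoverage on $T$ is $4/31\approx0.129$. The failure is general.

**Proposition 3.** *Let $J=1$, let $f$ be finite on $(0,\infty)$, and let $p\in(0,1)$ satisfy $g_{f,\rho}(1-p)\ge1-\alpha$. Then (1) is source-wise valid at level $\alpha$. For every $\rho'>0$, there are $Q\in\mathcal{CH}$ and $T$ with $D_f(T\Vert Q)\le\rho'$ and $\mathbb E_T\ell>\alpha$.*

For superlinear $f$, such a $p$ exists for all $\rho$ and $\alpha$. Enlarging the balls around the sources therefore never restores the level $\alpha$.

## 5 Sharp Coverage Around the Hull

We first give the bound for arbitrary divergences. We then compute the hull level for specific ones.

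### 5.1 Coverage Guarantee for Arbitrary Divergences

Define $\Psi_1(\alpha)=\alpha$ and
$$\Psi_n(\alpha)=n\alpha-(n-1)\alpha^{n/(n-1)}\qquad(n\ge2).$$
Since $\Psi_n(\alpha)=\alpha+\alpha\int_0^{\ln(1/\alpha)}e^{-v/(n-1)}dv$, the sequence increases in $n$ to $\alpha\ln(e/\alpha)$.

The first lemma limits the number of sources that a target can exploit.

**Lemma 4.** *Let $Q\in\mathcal{CH}$ and $T\in\mathcal B(Q)$. There are a mixture $Q'$ of at most $J+2$ sources and $T'\in\mathcal B(Q')$ with $\mathbb E_{T'}\ell\ge\mathbb E_T\ell$.*

The second transfers a shift of the mixture to a shift of each source.

**Lemma 5.** *Let $T\in\mathcal B(Q)$. There is a non-decreasing $H:[0,1]\to[0,1]$ such that:*

1. *$T(\ell>t)=H(Q(\ell>t))$ for all $t$;*
2. *for every distribution $S$, some $T_S\in\mathcal B(S)$ satisfies $T_S(\ell>t)=H(S(\ell>t))$ for all $t$.*

At each $t$, the target is thus dominated by a shift of some source. That source may change with $t$, so we must bound the integral of a maximum.

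**Lemma 6.** *If $\varphi_1,\dots,\varphi_n:[0,1]\to[0,1]$ are non-increasing and each has integral at most $\alpha$, then $\int_0^1\max_i\varphi_i\le\Psi_n(\alpha)$.*

**Theorem 7 (The price of the hull).** *Let $n=\min\{d,J+2\}$.*

1. *For all generators and radii, $\Pi_d(\alpha)\le\Psi_n(\alpha)$.*
2. *For all $d,J,\alpha$, the supremum of $\Pi_d(\alpha)$ over generators and radii equals $\Psi_n(\alpha)$. This remains true if the generators must be finite, strictly convex and superlinear.*

*In particular, for $\mathcal T_{f,\rho}$ the sharp bound is $2\alpha-\alpha^2$ when $d=2$, and $3\alpha-2\alpha^{3/2}$ for every $d\ge3$.*

**Corollary 8 (Corrected level).** *Let $\Psi_n(\alpha')=\alpha$, with $n$ as above. Every predictor that is source-wise valid at level $\alpha'$ has marginal coverage at least $1-\alpha$ around the hull. No larger $\alpha'$ has this property for all generators and radii.*

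**Remark 1.** A union of sets has a smaller miss profile than each member. So the union of arbitrary single-source robust predictors, each run at level $\alpha/3$, is valid on $\mathcal T_{f,\rho}$. This holds for any $d$ and any dependence among the predictors.

### 5.2 Exact Coverage for a Given Divergence

Let $J=1$. For $\gamma>1$, take $f(t)=t^\gamma-1$ and $q=\gamma/(\gamma-1)$. For $\gamma=1$, take $f(t)=t\ln t$. Let $p\in(0,\alpha)$ solve $D_f(\mathrm{Ber}(\alpha)\Vert\mathrm{Ber}(p))=\rho$, that is, $p=1-g_{f,\rho}^{-1}(1-\alpha)$. Define
$$u_\theta(x)=e^{\theta x}\quad(\gamma=1),\qquad u_\theta(x)=(x-\theta)_+^q\quad(\gamma>1).$$
Let $\theta^\star$ solve
$$u_\theta(\alpha)=(1-p)\,u_\theta(0)+p\,u_\theta(1),\tag{2}$$
with $\theta^\star>0$ if $\gamma=1$ and $\theta^\star<\alpha$ if $\gamma>1$. Equation (2) says that the two sources in (1) give $u_\theta(\ell)$ the same mean. No valid source gives it a larger one.

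**Lemma 9.** *Such a $\theta^\star$ exists, and $\mathcal R(S)\le\alpha$ implies $\mathbb E_S\,u_{\theta^\star}(\ell)\le u_{\theta^\star}(\alpha)$.*

The conclusion is linear in $S$, so it passes to mixtures.

**Theorem 10 (Exact hull level).** *Define*
$$\Lambda(\rho')=\begin{cases}\alpha+\rho'/\theta^\star,&\gamma=1,\\ \theta^\star+(1+\rho')^{1/\gamma}(\alpha-\theta^\star),&\gamma>1.\end{cases}$$
*Suppose a predictor is source-wise valid at level $\alpha$ and radius $\rho$. Then $\mathbb E_T\ell\le\Lambda(\rho')$ whenever $Q\in\mathcal{CH}$ and $D_f(T\Vert Q)\le\rho'$. For every $\rho'\in[0,\rho]$, equality is attained in (1). Consequently,*
$$\Pi_d(\alpha)=\Lambda(\rho)\qquad\text{for all }d\ge2.$$
*This value is at most $2\alpha-\alpha^2$ and tends to $2\alpha-\alpha^2$ as $\rho\to\infty$.*

At small radii, only the curvature of $f$ matters.

**Theorem 11 (Small radii).** *Let $J=1$, and let $f$ be any generator with $f(1+x)=\frac a2x^2+o(x^2)$ as $x\to0$, where $a>0$. For fixed $\alpha$, as $\rho\downarrow0$ and uniformly in $d\ge2$,*
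$$\Pi_d(\alpha)=\alpha+\frac14\sqrt{\frac{2\rho\,\alpha(1-\alpha)}{a}}+o(\sqrt\rho).$$

**Remark 2.** By (A.2), the square root equals $g_{f,\rho}^{-1}(1-\alpha)-(1-\alpha)$ up to $o(\sqrt\rho)$. This is the amount by which robust SCP raises its quantile level. The hull costs one quarter of that amount.

The lower bounds use profiles chosen for known sources. These profiles can also be approached by distribution-free procedures.

**Proposition 12.** *Suppose some generator is superlinear. Let $S_i=(1-p_i)\delta_0+p_i\delta_i$, $i\in[n]$, be score distributions, where $n\ge2$, $p_1=1$ and $p_2,\dots,p_n\in(0,1)$. Let $0=\ell(0)\le\ell(1)\le\dots\le\ell(n)\le1$ be source-wise valid at level $\alpha$, and fix $\eta\in(0,1)$. For all large $m$, there is a randomized threshold, computed from $m$ i.i.d. scores per source, such that:*

1. *it is source-wise valid at level $\alpha$ for every $n$-tuple of source domains;*
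2. *on the sources above, its miss profile tends to $(1-\eta)\ell$ as $m\to\infty$.*

All our lower-bound examples have this form.

### 5.3 Examples

**Example 1 ($\chi^2$-divergence).** Here $\gamma=2$ and $\alpha=p+\sqrt{\rho p(1-p)}$. Solving (2) separately for $\theta\le0$ and $\theta\ge0$ gives, for $d\ge2$,
$$\Pi_d(\alpha)=\theta^\star+\sqrt{1+\rho}\,(\alpha-\theta^\star),\qquad \theta^\star=\begin{cases}\dfrac{\alpha^2-p}{2(\alpha-p)},&p\ge\alpha^2,\\[2ex] \dfrac{\alpha-\sqrt p}{1-\sqrt p},&p\le\alpha^2.\end{cases}$$

**Example 2 (KL divergence).** Here $\theta^\star$ is the positive root of $e^{\alpha\theta}=1-p+pe^\theta$. Up to distance $\rho$, the worst miscoverage grows exactly linearly in the KL distance from the hull, with slope $1/\theta^\star$.

**Example 3 (Several constraints).** A KL constraint combined with a total variation constraint gives miscoverage at most $4\alpha-3\alpha^{4/3}$. For any number of constraints and sources, it is at most $\alpha\ln(e/\alpha)$.

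## 6 Numerical Values

The table evaluates Examples 1 and 2 at $\alpha=0.1$. In each row, the radii are chosen so that a fixed set needs source miscoverage at most $p$.

| $p$ | $\chi^2$ radius | $\chi^2$ hull level | KL radius | KL hull level |
|---|---|---|---|---|
| 0.05 | 0.053 | 0.113 | 0.021 | 0.115 |
| 0.01 | 0.818 | 0.135 | 0.144 | 0.137 |
| 0.001 | 9.81 | 0.167 | 0.367 | 0.153 |
| $\to0$ | $\to\infty$ | 0.190 | $\to\infty$ | 0.190 |

For comparison, $\Psi_3(0.1)\approx0.237$ and $\lim_n\Psi_n(0.1)\approx0.330$.

## 7 Discussions

### 7.1 The Scope of Our Results

Our results are consistent with Corollary 9 of Zou and Liu (2024). Its proof conditions on the calibration data and applies the fixed-set statement to each realization. We show that marginal guarantees around the sources cannot replace that argument without loss.

The loss also affects deterministic sets under covariate shift. If all source and target domains share the law of $Y$ given $X$, the relevant profile is $\ell(x)=\mathbb P(Y\notin\mathcal C(x)\mid X=x)$. It can take any value in $[0,1]$, so Theorems 7, 10 and 11 apply with $\mathcal X$ in place of $\mathcal Z$. They apply equally to any other loss in $[0,1]$.

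The generators that approach $3\alpha-2\alpha^{3/2}$ depend on $\alpha$ and on the accuracy. For a fixed generator outside Theorem 10, we do not give a closed form at intermediate radii.

### 7.2 Comparison of the Proof Techniques

Zou and Liu (2024) apply data processing to one event and select the worst source for it. Lemma 5 treats all the events $\{\ell>t\}$ at once, in the spirit of Kusuoka (2001). Lemma 4 is a standard vertex argument, and Lemma 9 uses the comparison of risk aversion of Pratt (1964).

Hill and Kertz (1983) prove $\mathbb E\max_{i\le n}X_i\le\Psi_n(\alpha)$ for $[0,1]$-valued variables on which every stopping rule earns at most $\alpha$. Lemma 6 concerns comonotone variables and bounds only their means. Their theorem does not apply directly, because the first variable can reveal all the others to a stopping rule. The rectangle case of our proof is a special case of their martingale bound, and our lower bound uses the same geometric progression. What we add is the reduction to rectangles and hooks, and the realization of that progression by only $\max\{1,n-2\}$ divergence constraints.

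## 8 Conclusion

The convex hull of the sources is free for fixed prediction sets but not for random ones. For one $f$-divergence, miscoverage $\alpha$ around the sources becomes at most $3\alpha-2\alpha^{3/2}$ around the hull, however many sources there are, and this is sharp. For KL and power divergences of order greater than one, the worst case is explicit and uses two sources.

## A Proofs

### A.1 Proof of Proposition 3

We have $\mathcal B(S_1)=\{S_1\}$, so $\mathcal R(S_1)=\alpha$. Also $\mathcal R(S_2)=1-g_{f,\rho}(1-p)\le\alpha$.

Fix $k>0$ with $k(1-\alpha)>\alpha-p$. For small $\lambda>0$, let $Q=(1-\lambda)S_1+\lambda S_2$ and $T=Q+\lambda k(\delta_2-\delta_1)$. Then
$$\mathbb E_T\ell-\alpha=\lambda\big(p-\alpha+k(1-\alpha)\big)>0,$$
while
$$D_f(T\Vert Q)=\lambda p\,f\Big(1+\frac kp\Big)+(1-\lambda)f\Big(1-\frac{\lambda k}{1-\lambda}\Big)\to0\quad\text{as }\lambda\downarrow0.\qquad\square$$

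### A.2 Proof of Lemma 4

Write $Q=\sum_i\lambda_iS_i$ and discard the sources with $\lambda_i=0$. Fix a version $r$ of $dT/dQ$. The expectations $\mathbb E_{S_i}r$ and $\mathbb E_{S_i}f_j(r)$ are finite. Maximize $\sum_i\lambda_i'\,\mathbb E_{S_i}[r\ell]$ over $\lambda'\ge0$ subject to
$$\sum_i\lambda_i'=1,\qquad\sum_i\lambda_i'\,\mathbb E_{S_i}r=1,\qquad\sum_i\lambda_i'\,\mathbb E_{S_i}f_j(r)\le\rho_j\quad(j\in[J]).$$
The feasible set is a polytope containing $\lambda$, so the maximum is attained at a vertex. There are $J+2$ constraints besides non-negativity, so a vertex has at most $J+2$ non-zero coordinates. Take $Q'=\sum_i\lambda_i'S_i$ and $dT'=r\,dQ'$. $\square$

### A.3 Proof of Lemma 5

For a distribution $S$, draw $Z\sim S$ and an independent uniform $V$. Let $U_S$ be the value of $S(\ell>x)+V\,S(\ell=x)$ at $x=\ell(Z)$. This distributional transform is uniform on $[0,1]$ (Rüschendorf 2009).

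If $\ell(Z)>t$ then $U_S\le S(\ell>t)$, and otherwise $U_S\ge S(\ell>t)$. Hence, for each $t$,
$$\{\ell(Z)>t\}=\{U_S<S(\ell>t)\}\quad\text{almost surely.}$$

First take $S=Q$, and define $w\ge0$ by $w(U_Q)=\mathbb E[\frac{dT}{dQ}(Z)\mid U_Q]$. Then $\int_0^1w=1$, and Jensen's inequality gives $\int_0^1f_j(w)\le\rho_j$ for all $j$. Set $H(v)=\int_0^vw$. The identity of events gives $T(\ell>t)=H(Q(\ell>t))$.

For a general $S$, define $\frac{dT_S}{dS}(Z)=\mathbb E[w(U_S)\mid Z]$. Jensen's inequality gives $T_S\in\mathcal B(S)$, and
$$T_S(\ell>t)=\mathbb E\big[w(U_S)\mathbb I\{U_S<S(\ell>t)\}\big]=H(S(\ell>t)).\qquad\square$$

### A.4 Proof of Lemma 6

Rounding every $\varphi_i$ down to a multiple of $1/N$ changes the objective by at most $1/N$. So it suffices to treat functions with finitely many values. Replacing $\varphi_i$ by $(1-s_i)\varphi_i+s_i$ for a suitable $s_i\in[0,1)$, we may assume each integral equals $\alpha$.

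**Reduction to two shapes.** Almost everywhere, $\varphi_i(t)=\mu_i((t,1])$ for a finitely supported law $\mu_i$ on $[0,1]$ with mean $\alpha$. The objective is convex in each $\mu_i$. The laws with mean $\alpha$ on a given finite set form a polytope whose vertices have at most two atoms. Replacing the $\mu_i$ one at a time, without decreasing the objective, we may assume each has at most two atoms. Then $\varphi_i$ takes values in a set $\{0,v_i,1\}$.

Now exchange the axes. Let $\nu_i$ be the law of $\varphi_i(U)$ for uniform $U$. It has mean $\alpha$. The sets $\{\varphi_i>s\}$ are initial intervals, so
$$\int_0^1\max_i\varphi_i(t)\,dt=\int_0^1\max_i\nu_i((s,1])\,ds .$$
The same vertex argument lets us assume that $\nu_i$ is supported on two of the points $0,v_i,1$. The region under $s\mapsto\nu_i((s,1])$ is then one of the following:

- a *rectangle* $[0,x]\times[0,y]$ with $xy=\alpha$, if one of the two points is $0$;
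- a *hook* $([0,a]\times[0,1])\cup([0,1]\times[0,b])$ with $a+b-ab=\alpha$, otherwise.

We must bound the area of the union of these regions. Every hook has $a,b\le\alpha$, so it lies in the union of the rectangles $[0,\alpha]\times[0,1]$ and $[0,1]\times[0,\alpha]$. If there are at least two hooks, replace all of them by these two rectangles. Then discard, one at a time, any region contained in another.

Since $\Psi_n$ increases in $n$, we may let $n$ be the number of remaining regions. The case $n=1$ is trivial.

**Case 1: $n$ rectangles.** Order them so that $x_1<\dots<x_n$. The union has area $n\alpha-\sum_{i<n}x_iy_{i+1}$. The $n-1$ subtracted terms have product $\alpha^n/(x_ny_1)\ge\alpha^n$.

**Case 2: one hook and $k=n-1$ rectangles.** Order the rectangles as before. None lies in the hook, so $x_i>a$ and $y_i>b$ for all $i$. Their union meets the hook in a set of area
$$A=ay_1+bx_k-ab=x_ky_1\Big[1-\Big(1-\frac a{x_k}\Big)\Big(1-\frac b{y_1}\Big)\Big]\ge\alpha\,x_ky_1 .$$
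The whole union has area $n\alpha-A-\sum_{i<k}x_iy_{i+1}$. The $n-1$ subtracted terms have product $A\,\alpha^k/(x_ky_1)\ge\alpha^n$.

In both cases, the AM–GM inequality shows that the subtracted terms sum to at least $(n-1)\alpha^{n/(n-1)}$. $\square$

### A.5 Proof of Theorem 7 and Corollary 8

**Upper bound.** Let $Q\in\mathcal{CH}$ and $T\in\mathcal B(Q)$. By Lemma 4, after relabeling we may assume $Q$ is a mixture of $S_1,\dots,S_n$. Take $H$ from Lemma 5 and set $\varphi_i(t)=H(S_i(\ell>t))$. Each $\varphi_i$ is non-increasing, and $\int_0^1\varphi_i=\mathbb E_{T_{S_i}}\ell\le\alpha$. Since $Q(\ell>t)\le\max_{i\le n}S_i(\ell>t)$, Lemma 6 gives
$$\mathbb E_T\ell=\int_0^1H(Q(\ell>t))\,dt\le\int_0^1\max_{i\le n}\varphi_i(t)\,dt\le\Psi_n(\alpha).$$

**Lower bound.** For $n=1$, take $\ell\equiv\alpha$. Let $n\ge2$. Sources and constraints can be repeated, so it suffices to use $n$ sources and $\max\{1,n-2\}$ constraints.

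*Sources.* For $i\in[n]$, put $w_i=\alpha^{(i-1)/(n-1)}$ and $\tau_i=w_i-w_{i+1}$, with $w_{n+1}=0$. Let $\epsilon>0$ be small. On $\{0,\dots,n\}$ define
$$\ell(0)=0,\qquad\ell(i)=\alpha/w_i,\qquad S_i=(1-p_i)\delta_0+p_i\delta_i,\qquad p_i=\epsilon^{3(i-1)}.$$

*Target.* Let $Q=(1-(n-1)\epsilon)S_1+\epsilon\sum_{i\ge2}S_i$ and $q_0=Q(0)\le(n-1)\epsilon$. Set $T(0)=q_0$ and $T(i)=(1-q_0)\tau_i$. Then
$$\mathbb E_T\ell=(1-q_0)\,\alpha\big[(n-1)(1-\alpha^{1/(n-1)})+1\big]=(1-q_0)\Psi_n(\alpha).$$
For small $\epsilon$, the density $r=dT/dQ$ satisfies
$$r(0)=1,\qquad\tau_1\le r(1)\le1,\qquad1\le r(i)\le\epsilon^{-(3i-2)}\quad(i\ge2).$$

*Constraints.* Define
$$\psi_2(t)=\epsilon^{-1}(\tau_1-t)_+,\qquad\psi_i(t)=\big(t-\epsilon^{-(3i-4)}\big)_+\quad(3\le i\le n).$$
Let $\psi_0(t)=\eta(t-1)^2$, with $\eta>0$ so small that $D_{\psi_0}(T\Vert Q)\le\epsilon$. If $n\ge3$, use the generators $\psi_0+\psi_2+\psi_i$ with radii $w_i+\epsilon$, for $3\le i\le n$. If $n=2$, use $\psi_0+\psi_2$ with radius $\epsilon$. These generators are finite, strictly convex and superlinear.

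*The target is feasible.* Since $r\ge\tau_1$, we have $D_{\psi_2}(T\Vert Q)=0$. For $i\ge3$, we have $\psi_i(r(k))=0$ whenever $k<i$. Thus $D_{\psi_i}(T\Vert Q)\le\sum_{k\ge i}T(k)\le w_i$, and $T\in\mathcal B(Q)$.

*The sources are nearly valid.* Clearly $\mathcal R(S_1)=\alpha$. Let $T'\in\mathcal B(S_i)$.

- If $i=2$, then $D_{\psi_2}(T'\Vert S_2)\le2$. The term at label $0$ gives $T'(0)\ge(1-p_2)\tau_1-2\epsilon$. Since $\tau_1=1-w_2$, we get $T'(2)\le w_2+3\epsilon$.
- If $i\ge3$, the term at label $i$ in $D_{\psi_i}(T'\Vert S_i)$ gives $T'(i)-p_i\epsilon^{-(3i-4)}\le w_i+\epsilon$. So $T'(i)\le w_i+2\epsilon$.

Hence $\mathcal R(S_i)\le\alpha+3\epsilon$ for all $i$. Multiplying $\ell$ by $\alpha/(\alpha+3\epsilon)$ makes it source-wise valid at level $\alpha$. Its miscoverage on $T$ then tends to $\Psi_n(\alpha)$ as $\epsilon\downarrow0$.

Corollary 8 follows because $\Psi_n$ is a strictly increasing bijection of $[0,1]$. $\square$

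### A.6 Proof of Lemma 9

**Existence.** For $\gamma=1$, the function $\ln(1-p+pe^\theta)-\alpha\theta$ vanishes at $0$, has slope $p-\alpha<0$ there, and tends to $\infty$. So it has a positive root.

For $\gamma>1$, let $B\sim\mathrm{Ber}(p)$. The continuous function $\theta+\Vert(B-\theta)_+\Vert_q$ tends to $p<\alpha$ as $\theta\to-\infty$, and exceeds $\alpha$ at $\theta=\alpha$. So it equals $\alpha$ at some $\theta^\star<\alpha$, which is (2).

**Duality.** We use the formula $\mathcal R(S)=\inf_\theta M_\theta(S)$, where
$$M_\theta(S)=\begin{cases}\theta^{-1}\big(\rho+\ln\mathbb E_Su_\theta(\ell)\big),&\gamma=1,\ \theta>0,\\ \theta+(1+\rho)^{1/\gamma}\big(\mathbb E_Su_\theta(\ell)\big)^{1/q},&\gamma>1,\ \theta\in\mathbb R.\end{cases}\tag{A.1}$$
See Ahmadi-Javid (2012) and Duchi and Namkoong (2021, Lemma 1), respectively.

Write $u=u_{\theta^\star}$. Fix $\alpha'\in(\alpha,1)$ and choose $\theta$ with $M_\theta(S)\le\alpha'$. Let $p(\alpha')\in(0,\alpha')$ be defined like $p$, with $\alpha'$ in place of $\alpha$. On $0<\pi<z<1$, the function $D_f(\mathrm{Ber}(z)\Vert\mathrm{Ber}(\pi))$ is continuous, strictly increasing in $z$ and strictly decreasing in $\pi$. Hence $p(\alpha')\to p$ as $\alpha'\downarrow\alpha$.

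**Case 1: $\theta\ge\theta^\star$.** For $\gamma=1$, Jensen's inequality gives
$$\frac1{\theta^\star}\ln\mathbb E_Se^{\theta^\star\ell}\le\frac1\theta\ln\mathbb E_Se^{\theta\ell}\le\alpha'.$$
For $\gamma>1$, Minkowski's inequality gives
$$\theta^\star+\Vert(\ell-\theta^\star)_+\Vert_q\le\theta+\Vert(\ell-\theta)_+\Vert_q\le\alpha'.$$
In both cases, $\mathbb E_Su(\ell)\le u(\alpha')$.

**Case 2: $\theta<\theta^\star$.** Define $\pi\in[0,1]$ by $\mathbb E_Su_\theta(\ell)=(1-\pi)u_\theta(0)+\pi u_\theta(1)$. A profile with law $\mathrm{Ber}(\pi)$ has the same value of $M_\theta$. By (A.1), its worst-case mean is at most $\alpha'$, which forces $\pi\le p(\alpha')$.

Moreover, $u=G\circ u_\theta$ with $G$ convex. For $\gamma=1$, take $G(v)=v^{\theta^\star/\theta}$. For $\gamma>1$, take $G(v)=(v^{1/q}-c)_+^q$ with $c=\theta^\star-\theta$; its derivative $(1-cv^{-1/q})_+^{q-1}$ is non-decreasing. Bounding $G$ by its chord on $[u_\theta(0),u_\theta(1)]$ gives
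$$\mathbb E_Su(\ell)\le(1-\pi)u(0)+\pi u(1)\le(1-p(\alpha'))u(0)+p(\alpha')u(1).$$

By (2), the bounds in both cases tend to $u(\alpha)$ as $\alpha'\downarrow\alpha$. $\square$

### A.7 Proof of Theorem 10

**Upper bound.** Lemma 9 gives $\mathbb E_Qu(\ell)\le u(\alpha)$ for all $Q\in\mathcal{CH}$. Let $r=dT/dQ$. For $\gamma=1$, the Donsker–Varadhan inequality gives
$$\theta^\star\,\mathbb E_T\ell\le D_f(T\Vert Q)+\ln\mathbb E_Qe^{\theta^\star\ell}\le\rho'+\theta^\star\alpha .$$
For $\gamma>1$, Hölder's inequality gives
$$\mathbb E_T\ell-\theta^\star\le\mathbb E_Q[r(\ell-\theta^\star)_+]\le(1+\rho')^{1/\gamma}(\alpha-\theta^\star).$$

**Equality.** Take (1) with the present $p$, so that $\mathcal R(S_1)=\mathcal R(S_2)=\alpha$. For $\lambda\in[0,1]$, let $Q_\lambda=(1-\lambda)S_1+\lambda S_2$. By (2), $\mathbb E_{Q_\lambda}u(\ell)=u(\alpha)$.

Let $dT_\lambda/dQ_\lambda$ be proportional to $u'(\ell)$. The normalizing constant is positive because $u'(\alpha)$, $u'(1)$ and $p$ are. Put $D_\lambda=D_f(T_\lambda\Vert Q_\lambda)$. With $\rho'=D_\lambda$, every inequality above is an equality, so $\mathbb E_{T_\lambda}\ell=\Lambda(D_\lambda)$.

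The function $D_\lambda$ is continuous and $D_0=0$. Under $T_1$, the profile is Bernoulli with mean $\Lambda(D_1)\ge\alpha$. Hence $D_1\ge D_f(\mathrm{Ber}(\alpha)\Vert\mathrm{Ber}(p))=\rho$, and $D_\lambda$ takes every value in $[0,\rho]$.

**Large radii.** Theorem 7 with $d=2$ gives $\Lambda(\rho)\le2\alpha-\alpha^2$. As $\rho\to\infty$, we have $p\to0$.

For $\gamma=1$, we have $\rho\sim\alpha\ln(1/p)$. Also $p=(e^{\alpha\theta^\star}-1)/(e^{\theta^\star}-1)$, so $\theta^\star\to\infty$ and $\ln(1/p)\sim(1-\alpha)\theta^\star$.

For $\gamma>1$, put $s=p^{1/q}$. Then $(1+\rho)^{1/\gamma}\sim\alpha/s$. Once $s\le\alpha$, (2) is solved by $\alpha-\theta^\star=s(1-\alpha)/(1-s)$.

In both cases, $\Lambda(\rho)-\alpha\to\alpha(1-\alpha)$. $\square$

### A.8 Proof of Theorem 11

Let $s=\sqrt{2\rho/a}$, and let $\sigma_Q$ be the standard deviation of $\ell$ under $Q$. We need the familiar variance expansion, uniformly over $Q$ and $\ell$:
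$$\mathcal R(Q)=\mathbb E_Q\ell+s\,\sigma_Q+o(s).\tag{A.2}$$

**Proof of (A.2).** Fix $\epsilon\in(0,1)$. Choose $\eta\in(0,1)$ such that
$$(1-\epsilon)\tfrac a2x^2\le f(1+x)\le(1+\epsilon)\tfrac a2x^2\qquad(|x|\le\eta).$$
By convexity, $f(1+x)\ge(1-\epsilon)\frac a2\eta|x|$ for $|x|>\eta$. Let $L=\ell-\mathbb E_Q\ell$, so $|L|\le1$. For a feasible density $1+x$, split according to whether $|x|\le\eta$ and apply Cauchy–Schwarz to the first part:
$$\mathbb E_Q[xL]\le\frac{s\,\sigma_Q}{\sqrt{1-\epsilon}}+\frac{s^2}{(1-\epsilon)\eta}.$$
Conversely, suppose $s\le\epsilon\eta$. If $\sigma_Q\ge\epsilon$, then $x=sL/(\sigma_Q\sqrt{1+\epsilon})$ is feasible and gains $s\sigma_Q/\sqrt{1+\epsilon}$. If $\sigma_Q<\epsilon$, then $x=0$ is within $s\epsilon$ of the claimed gain. Since $\epsilon$ is arbitrary, (A.2) follows.

**Upper bound.** Let $Q=\sum_i\lambda_iS_i$. Let $m_i\le\alpha$ and $\sigma_i$ be the mean and standard deviation of $\ell$ under $S_i$. Put
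$$m=\sum_i\lambda_im_i,\qquad\bar\sigma=\sum_i\lambda_i\sigma_i,\qquad v=\sqrt{\alpha(1-\alpha)}.$$
By (A.2), $m\le\alpha-s\bar\sigma+o(s)$. We may assume $\mathcal R(Q)\ge\alpha$, so $\alpha-m=O(s)$.

Since $\sigma_i^2\le m_i(1-m_i)\le v^2+\alpha-m_i$, we have $\sigma_i^2\le v\sigma_i+\sqrt{\alpha-m_i}$. Therefore
$$\sigma_Q^2\le\sum_i\lambda_i\big(\sigma_i^2+(\alpha-m_i)^2\big)\le v\bar\sigma+\sqrt{\alpha-m}+(\alpha-m)=v\bar\sigma+o(1).$$
Applying (A.2) again,
$$\mathcal R(Q)\le\alpha+s\big(\sqrt{v\bar\sigma}-\bar\sigma\big)+o(s)\le\alpha+sv/4+o(s).$$

**Lower bound.** Fix $\epsilon>0$ and take (1) with $p=\alpha-(1+\epsilon)sv$. By (A.2), it is source-wise valid for small $s$. The mixture $Q=\frac34S_1+\frac14S_2$ has mean $\alpha-(1+\epsilon)sv/4$, and $\sigma_Q\to v/2$. Hence $\mathcal R(Q)=\alpha+(1-\epsilon)sv/4+o(s)$. Let $\epsilon\downarrow0$. $\square$

### A.9 Proof of Proposition 12

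Let $h(\pi)=\sup\{z:\mathrm{Ber}(z)\in\mathcal B(\mathrm{Ber}(\pi))\}$. By joint convexity of $f$-divergences, $h$ is concave. Since $\pi\le h(\pi)\le1$, it is non-decreasing and continuous on $(0,1]$. Superlinearity gives $h(0+)=0$. Source-wise validity says that $\ell(i)h(p_i)\le\alpha$.

Put $b_i=(1-\eta)\ell(i)$. For $i\ge2$, choose $p_i'\in(p_i,1)$ with $b_ih(p_i')<\alpha$. Let $\overline t_i$ be the largest score from source $i$. Let $\underline t_1=-\infty$, and for $i\ge2$ let $\underline t_i$ be the $\lceil m(1-p_i')\rceil$-th smallest score from source $i$.

Draw one independent uniform $U$. Set $t_i=\underline t_i$ if $U\le b_i$ and $t_i=\overline t_i$ otherwise. Use the threshold $\max_it_i$.

**Validity.** Consider arbitrary sources. A fresh score from source $i$ exceeds the $k$-th smallest of its $m$ calibration scores with probability at most $1-k/(m+1)$. By data processing, a test score from the ball around that source does so with probability at most $h(1-k/(m+1))$. (For $J=1$, this is Theorem 1 of Cauchois et al. (2024).) For $i\ge2$, the miscoverage around source $i$ is therefore at most
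$$b_i\,h\Big(p_i'+\frac1{m+1}\Big)+h\Big(\frac1{m+1}\Big).$$
For $i=1$, it is at most $b_1+h(1/(m+1))$. These bounds do not depend on the sources and are at most $\alpha$ for large $m$.

**Profile.** On the given sources, with probability tending to one, $\overline t_i=i$ for all $i$ and $\underline t_i=0$ for all $i\ge2$. On this event, the score $0$ is always covered. A score $i\ge1$ is missed exactly when $U\le b_j$ for all $j\ge i$, that is, when $U\le b_i$. $\square$
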